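# ADMISSIBLE AND MINIMAX POOLING OF CONTROLS IN STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let an observation taken at level $x$ have distribution function $F(\cdot\mid x)$, with mean $M(x)$ and variance $\sigma^2(x)$. Let $Z_1,Z_2,\cdots$ be independent control observations with distribution function $G$, unknown mean $\alpha$, and variance $\gamma^2\in(0,\infty)$. Suppose that $M(x)-\alpha$ has the sign of $x-\theta$ and has slope $\beta>0$ at $\theta$. In a bioassay, for example, $\theta$ is the dose of a test drug that matches a standard dose of a control drug.

To estimate $\theta$, take one test observation $Y_n$ at level $X_n$ and one control observation $Z_n$ at each step, and put

$$X_{n+1}=X_n-K_0n^{-1}(Y_n-U_n),\tag{1.1}$$

where $U_n$ is computed from $Z_1,\cdots,Z_n$. If $\alpha$ were known, $U_n=\alpha$ would give the process of Robbins and Monro [11]. It is assumed throughout that $a=K_0\beta>\frac12$.

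Hamilton [4] studied Process I, in which $U_n=Z_n$, and Process II, in which $U_n=\bar Z_n=n^{-1}\sum_1^nZ_i$. For both, $n^{1/2}(X_n-\theta)$ is asymptotically normal with mean $0$ and variance

$$\beta^{-2}\Big[\sigma^2(\theta)\frac{a^2}{2a-1}+\gamma^2V\Big].\tag{1.2}$$

The "control factor" $V$ is $a^2/(2a-1)$ for Process I and $2a/(2a-1)$ for Process II. Thus the running mean does worse than the latest control when $a<2$, and both factors are unbounded in $a$. Hamilton regarded the two processes as extremes among the rules $U_n=\sum_iW_{ni}Z_i$ with nonnegative weights, and did not investigate the others.

This leaves a question: *how should the controls be pooled when the slope is unknown?* The answer depends on how error is measured.

For asymptotic mean-square error (m.s.e.), all admissible control factors are found below, for any interval of slopes. The competing rules may be nonlinear and randomized; they are judged with $M$ linear and $G$ normal, uniformly over an interval of values of $\alpha$. Two cases are especially simple.

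(a) Over $a>\frac12$, the minimax factor is exactly $2$. One explicit set of signed weights gives $V=2$ at every slope, whereas every fixed system of nonnegative weights has an unbounded factor.

(b) Over $a\ge1$, the minimax factor is $4/3$, attained by $W_{ni}=(2i-1)/n^2$. The admissible factors are exactly those of mixtures of the weights $(i/n)^c-((i-1)/n)^c$, $1\le c\le\infty$. Processes II and I are the two ends of this family.

For the limiting distribution, ignorance of the slope need cost nothing in the control factor. If $M$ is linear at $\theta$ up to a quadratic remainder, a single system of randomized weights gives (1.2) with $V=1$ for every $a>\frac12$. By (a), no rule can do the same in mean square.

*Comment.* These results concern the last iterate of (1.1), with prescribed gains and a target $U_n$ formed without sight of the test responses. Pooling then leaves the first term of (1.2) unchanged. If the procedure itself may be altered, both terms can be made efficient by estimating the slope (Venter [16], Lai and Robbins [9]) or by averaging iterates obtained with larger gains (Ruppert [13], Polyak and Juditsky [10]). Wei, Zhu and Wu [17] and Shen and Li [14] optimize weights placed on the iterates, and the latter also find that randomizing a plan can help. Jiang and Shanbhag [7] obtain convergence rates when a parameter of the problem is learned concurrently. The closest work on the choice of $U_n$ appears still to be [4].

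Section 2 contains notation and conditions. Section 3 gives the limit laws, Section 4 the admissible and minimax rules, and Section 5 two exact small sample comparisons.

## 2. Preliminaries

A *rule* is a sequence of Borel functions $U_n=u_n(Z_1,\cdots,Z_n,\Theta)$, where $\Theta$ is an auxiliary random variable with a fixed distribution. The rule is *linear* if $U_n=\sum_{i=1}^nW_{ni}Z_i$ with $\sum_iW_{ni}=1$, the weights being constants or functions of $\Theta$. The starting value $X_1$ is a constant. Given $\Theta$ and the observations before step $n$, the variables $Y_n$ and $Z_n$ are independent with distributions $F(\cdot\mid X_n)$ and $G$.

The following conditions are adapted from [4].

*Conditions on the distribution functions.*

F 1. $\sup_x\sigma^2(x)<\infty$.

F 2. $\sigma^2(\cdot)$ is continuous at $\theta$.

F 3. $\lim_{R\to\infty}\lim_{\zeta\to0}\sup_{|x-\theta|<\zeta}\int_{|y-M(x)|>R}[y-M(x)]^2\,dF(y\mid x)=0$.

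*Conditions on the regression function.*

M 1. $M$ is Borel measurable and $|M(x)|/(1+|x|)$ is bounded.

M 2. $|M(x)-\alpha|$ is bounded away from zero on each compact set not containing $\theta$.

M 3. $M(\theta+x)=\alpha+\beta x+\delta(x)$, where $\delta(0)=0$ and $\delta(x)=o(|x|)$ as $x\to0$.

M 3′. M 3 holds with $\delta(x)=O(x^2)$.

The letter $K$ denotes a constant that may change from line to line. It is convenient to replace $a$ by

$$\rho=1-1/a\in(-1,1).$$

Let $\beta_{kn}=\prod_{i=k+1}^n(1-a/i)$ and $p_{nk}=ak^{-1}\beta_{kn}=\beta_{kn}-\beta_{k-1,n}$. The standard product estimates are

$$\beta_{kn}=(k/n)^a[1+O(k^{-1})],\qquad \beta_{0n}=O(n^{-a}),\qquad n\sum_kp_{nk}^2\to\frac{a^2}{2a-1}=\frac1{1-\rho^2},\tag{2.1}$$

the first holding uniformly for $1\le k\le n$. With $\epsilon_k=Y_k-M(X_k)$, define

$$A_n=\sum_{k=1}^np_{nk}(U_k-\alpha),\qquad B_n=\sum_{k=1}^np_{nk}\epsilon_k .$$

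The *linear model* is the case in which $\delta\equiv0$ and the $\epsilon_k$ are i.i.d. and independent of the controls and $\Theta$. In that model

$$\beta(X_{n+1}-\theta)=\beta\beta_{0n}(X_1-\theta)+A_n-B_n.\tag{2.2}$$

To compare arbitrary rules, take $G=N(\alpha,\gamma^2)$ with $\alpha$ in a fixed open interval $J$, however short. Assume that $\sup_{\alpha\in J}E_\alpha U_n^2<\infty$ for each $n$, and define the *risk*

$$R_U(\rho)=\limsup_{n\to\infty}\ \sup_{\alpha\in J}\ n\gamma^{-2}E_\alpha A_n^2 .$$

By (2.2), the corresponding upper limit of $n\beta^2\gamma^{-2}E(X_{n+1}-\theta)^2$ in the linear model is

$$T(1-\rho^2)^{-1}+R_U(\rho),\qquad T=\sigma^2(\theta)/\gamma^2.\tag{2.3}$$

For a linear rule, $\gamma^{-2}EA_n^2$ does not depend on $G$, so normality is immaterial.

Let $H^2$ be the space of power series with real square-summable coefficients. Write $\|\psi\|^2$ for the mean of $|\psi|^2$ over the unit circle. For $f\in L^2(0,1)$ put

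$$\mathscr Lf(z)=(1+s)\int_0^1u^sf(u)\,du,\qquad z=\frac s{1+s},\quad s\ge0.\tag{2.4}$$

The Laguerre polynomials evaluated at $-\log u$ form an orthonormal basis of $L^2(0,1)$, and $\mathscr L$ sends the $k$th of them to $z^k$. Hence $\mathscr L$ is an isometry onto $H^2$. The variables $s$ and $z$ will always be related as in (2.4), so that

$$(1+s)(1-\rho z)=(a+s)/a.\tag{2.5}$$

Let $\mathscr H=\{\psi\in H^2:\psi(0)=1\}$, and for $\psi\in\mathscr H$ define

$$V_\psi(\rho)=\Big\|\frac{\psi(z)}{1-\rho z}\Big\|^2,\qquad-1\le\rho\le1.\tag{2.6}$$

This is a continuous map of $[-1,1]$ into $[1,\infty]$. Continuity at the endpoints follows from Fatou's lemma and dominated convergence, since

$$|1-z|\le2|1-tz|\qquad(0\le t\le1,\ |z|\le1).\tag{2.7}$$

## 3. Asymptotic properties

A *profile* is a signed measure $\Lambda$ on $(0,1]$ of total mass one, absolutely continuous apart from a possible atom at $1$, such that $\|\Lambda\|_*=\int u^{-1/2}|\Lambda|(du)<\infty$. Its weights and its *transform* are

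$$W_{ni}=\Lambda\big((i-1)/n,\ i/n\big],\qquad\psi(z)=\int u^s\Lambda(du).$$

Process I has the unit mass at $1$ as its profile, and $\psi=1$. Process II has the uniform distribution, and $\psi=1-z$.

**THEOREM 3.1.** *Suppose the rule is given by a profile with transform $\psi$. Then $\psi\in\mathscr H$ and $n\gamma^{-2}EA_n^2\to V_\psi(\rho)$. Under* F 1–F 3 *and* M 1–M 3, *$n^{1/2}(X_n-\theta)$ is asymptotically normal with mean $0$ and variance* (1.2), *where $V=V_\psi(\rho)$.*

*Comment.* The quantity (2.6) is the one-step prediction variance when the error filter $\psi$ is applied to a first-order autoregression with coefficient $\rho$ and unit innovations. Process I corresponds to predicting zero, and Process II to predicting the last value. These are equally good at $\rho=\frac12$, which explains Hamilton's threshold $a=2$. If $a$ is known, the rule $U_n=a^{-1}Z_n+(1-a^{-1})\bar Z_n$ has $\psi=1-\rho z$ and $V=1$.

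The next rule reaches $V=1$ without knowledge of $a$. Let $\Theta$ be uniform on $(0,1)$. For $j\ge1$ let $L_j=\lceil\log(j+1)\rceil$, $m_j=L_j^2$, and

$$Q_j(y)=\Big[1-\frac{j(y-1)}{L_j}\Big]^{m_j}=\sum_{l=0}^{m_j}c_{jl}y^l,\qquad\tau_{jl}=\exp\{(j+\Theta)^{1/2}+l/j\}.$$

Put $N_0=1$, $N_j=\lfloor\tau_{j0}\rfloor$, $d_j=\bar Z_{N_j}-\bar Z_{N_{j-1}}$, and

$$U_n=Z_1+\sum_{j\ge1}d_j\sum_{l:\ \tau_{jl}<n}c_{jl}.\tag{3.1}$$

This is a linear rule. Each revision $d_j$ of the running mean is delivered in a short burst of signed installments, whose transients nearly cancel whatever the slope. The device is borrowed from input shaping (Singer and Seering [15]) and the control of families of linear systems by one input (Helmke and Schönlein [5]).

**THEOREM 3.2.** *Suppose rule* (3.1) *under* F 1–F 3, M 1, M 2, *and* M 3′. *For every $a>\frac12$, $n^{1/2}(X_n-\theta)$ is asymptotically normal with mean $0$ and variance* (1.2), *where $V=1$.*

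The two theorems rest on four lemmas. With an array $\{q_{ni}\}$ associate the step functions $f_n(u)=nq_{n,\lceil nu\rceil}$, $0<u\le1$. Then $\int f_n^2=n\sum_iq_{ni}^2$.

**LEMMA 3.1.** *Assume* F 1 *and* M 1–M 3. *Suppose either* (i) *$EA_n^2=O(n^{-1})$, or* (ii) *$EA_n^2=o(n^{-1/2})$ and* M 3′. *Then $\beta(X_{n+1}-\theta)=A_n-B_n+o_P(n^{-1/2})$.*

**LEMMA 3.2.** *Assume* F 1–F 3 *and $X_n\to\theta$ in probability. Let the $q_{ni}$ be constants with $f_n\to f$ in $L^2$. Then $n^{1/2}[\sum_iq_{ni}(Z_i-\alpha)-B_n]$ is asymptotically normal with mean $0$ and variance $\gamma^2\int f^2+\sigma^2(\theta)/(1-\rho^2)$.*

**LEMMA 3.3.** *For a profile, let $q_{ni}=\sum_{k=i}^np_{nk}W_{ki}$. Then $f_n\to f$ in $L^2$, where $\mathscr Lf=\psi/(1-\rho z)$.*

**LEMMA 3.4.** *For rule* (3.1), *$EA_n^2\le n^{-1+o(1)}$ and $A_n=\bar Z_n-\alpha+o_P(n^{-1/2})$.*

PROOF OF LEMMA 3.1. Take $\theta=0$. Let $\xi_1=0$, $\xi_{n+1}=(A_n-B_n)/\beta$, and $D_n=X_n-\xi_n$. Then

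$$D_{n+1}=D_n-K_0n^{-1}[M(X_n)-\alpha-\beta\xi_n]=(1-a/n)D_n-K_0n^{-1}\delta(D_n+\xi_n).\tag{3.2}$$

By F 1 and (2.1), $EB_n^2=O(n^{-1})$. In either case, therefore, $\sum|\xi_n|/n<\infty$ a.s.

By M 1, M 3, and the sign condition, $M(X_n)-\alpha=\kappa_nX_n$ with $0\le\kappa_n\le K$. For large $n$,

$$|D_{n+1}|\le|D_n|-K_0\kappa_n|D_n|/n+K|\xi_n|/n.$$

Thus, a.s., $|D_n|$ has a finite limit $d$ and $\sum\kappa_n|D_n|/n<\infty$. Suppose $d>0$. The indices with $|\xi_n|\le d/2$ have a divergent sum of reciprocals, and by M 2 the $\kappa_n$ are eventually bounded away from zero on these indices. This is a contradiction, so $D_n\to0$ a.s.

Fix $a'\in(\frac12,a)$ and $0<\eta\le(a-a')/K_0$. There is a $\zeta>0$ such that

$$|\delta(D_n+\xi_n)|\le\eta|D_n|+e_n\qquad\text{whenever }|D_n|\le\zeta,$$

with $e_n$ as follows. In case (i), choose $\zeta$ so that $|\delta(x)|\le\eta|x|$ for $|x|\le2\zeta$, use $|\delta(x)|\le K|x|$ elsewhere, and take $e_n=\eta|\xi_n|+2K\xi_n^2/\zeta$. In case (ii), $|\delta(x)|\le Kx^2$ for all $x$; take $\zeta=\eta/(2K)$ and $e_n=2K\xi_n^2$. In both cases $\limsup n^{1/2}Ee_n\le K\eta$, with $K$ independent of $\eta$.

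For large $N$, on the event $\{\sup_{k\ge N}|D_k|\le\zeta\}$, iteration of (3.2) gives

$$|D_{n+1}|\le Kn^{-a'}\Big[N^{a'}\zeta+\sum_{k=N}^nk^{a'-1}e_k\Big].$$

After multiplication by $n^{1/2}$, the expectation of the right side has upper limit at most $K\eta$. The probability of the event tends to one as $N\to\infty$, and $\eta$ is arbitrary. Markov's inequality now gives $n^{1/2}D_n\to0$ in probability.

PROOF OF LEMMA 3.2. The terms $n^{1/2}[q_{ni}(Z_i-\alpha)-p_{ni}\epsilon_i]$ are martingale differences with conditional variances $n[q_{ni}^2\gamma^2+p_{ni}^2\sigma^2(X_i)]$. By $L^2$ convergence and (2.1), $n\max_i(q_{ni}^2+p_{ni}^2)\to0$. By F 1 and F 2, $E|\sigma^2(X_i)-\sigma^2(\theta)|\to0$. Hence the sum of the conditional variances converges in mean to the stated value.

By F 1 and F 3, the $\epsilon_i^2$ are uniformly integrable, so the Lindeberg condition holds. These are the two hypotheses of the martingale central limit theorem (Hall and Heyde [3], Corollary 3.1).

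PROOF OF LEMMA 3.3. Let

$$f(u)=au^{a-1}\int_{[u,1]}v^{-a}\Lambda(dv).$$

Both $f_n$ and $f$ are linear in $\Lambda$, and the restriction on total mass may be dropped while proving convergence.

For the unit mass at $v$, $W_{ki}$ is the indicator of $i=\lceil kv\rceil$. Each $i$ arises from at most $2/v$ values of $k$, so

$$\int f_n^2\le(2/v)\,n\sum_kp_{nk}^2\le K/v.$$

Also $\int f^2=a^2/[(2a-1)v]$. By Minkowski's inequality, the $L^2$ norms of $f_n$ and $f$ are at most $K\|\Lambda\|_*$ for general $\Lambda$. It therefore suffices to treat the unit mass at $1$ and densities $w$ that are continuous on $[0,1]$ and vanish near $0$.

In both cases (2.1) gives $|q_{ni}|\le Ki^{a-1}n^{-a}$, so $|f_n(u)|\le K\max(1,u^{a-1})$, which is square integrable. In the first case $f_n(u)\to au^{a-1}$. In the second, convergence of Riemann sums gives

$$f_n(u)\to\int_u^1ay^{a-2}w(u/y)\,dy=f(u).$$

Dominated convergence proves $f_n\to f$ in $L^2$. Finally, Fubini's theorem gives $\int u^sf(u)\,du=a(a+s)^{-1}\psi(z)$, and (2.5) applies.

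PROOF OF LEMMA 3.4. Condition on $\Theta$; all estimates will be uniform in $\Theta$. Notice that $N_j/N_{j-1}\to1$ and

$$C_j=\sum_l|c_{jl}|=(1+2j/L_j)^{m_j}=\exp\{O(\log^3j)\}=N_j^{o(1)}.$$

Let $j^*$ be the last $j$ with $\tau_{j0}<n$. Then $j^*\sim\log^2n$ and $N_{j^*}\sim n$. Since $\sum_{\tau<k\le n}p_{nk}=1-\beta_{\lfloor\tau\rfloor,n}$ for $\tau<n$,

$$A_n=\bar Z_{N_{j^*}}-\alpha-\beta_{0n}(Z_1-\alpha)-\sum_{j\le j^*}e_{jn}d_j,\tag{3.3}$$

where

$$e_{jn}=1-\sum_{l:\ \tau_{jl}<n}c_{jl}(1-\beta_{\lfloor\tau_{jl}\rfloor,n}).$$

Both $\bar Z_{N_{j^*}}-\bar Z_n$ and $\beta_{0n}(Z_1-\alpha)$ have mean square $o(n^{-1})$. The $d_j$ are centered and uncorrelated, with variances $\gamma^2(N_{j-1}^{-1}-N_j^{-1})$.

Call burst $j$ *complete* if $\tau_{jm_j}<n$. Since $Q_j(1)=1$ and $m_j/j$ is bounded, (2.1) gives for a complete burst

$$e_{jn}=(\tau_{j0}/n)^a\,[Q_j(e^{a/j})+O(C_j/N_j)].$$

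Now $j(e^{a/j}-1)\to a$, so $Q_j(e^{a/j})=\exp\{-(a+o(1))L_j\}\to0$. Hence $|e_{jn}|\le\eta_j(N_j/n)^a$ for constants $\eta_j\to0$. The complete bursts contribute to the variance of the sum in (3.3) at most

$$Kn^{-2a}\sum_{j\le j^*}\eta_j^2\,(N_j^{2a-1}-N_{j-1}^{2a-1})=o(n^{-1}).$$

Since $m_j/j=o(j^{-1/2})$, one has $\tau_{jm_j}<\tau_{j+1,0}$ for large $j$. For large $n$, then, only burst $j^*$ can be incomplete. Its contribution is at most $KC_{j^*}^2/n=n^{-1+o(1)}$. This proves the first assertion.

If burst $j^*$ is incomplete, then

$$0<\log^2n-j^*-\Theta\le2(\log n)\,m_{j^*}/j^*=o(1).$$

The fractional part of $\log^2n-\Theta$ is uniformly distributed, so this event has probability tending to zero. The second assertion follows.

PROOF OF THEOREMS 3.1 AND 3.2. For a profile, $A_n=\sum_iq_{ni}(Z_i-\alpha)$. Lemma 3.3 and the isometry (2.4) give $\psi\in\mathscr H$ and $n\gamma^{-2}EA_n^2\to V_\psi(\rho)$. Lemma 3.1(i) shows in particular that $X_n\to\theta$ in probability, and with Lemma 3.2 it gives the limit law. For rule (3.1), use Lemma 3.4, Lemma 3.1(ii), and Lemma 3.2 with $q_{ni}=1/n$.

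*Comment.* No linear rule can give $V<1$ when $G$ is normal. Indeed, $A_n-(1-\beta_{0n})(\bar Z_n-\alpha)$ is a function of $\Theta$ and the residuals $Z_i-\bar Z_n$, and so is independent of $\bar Z_n$.

## 4. Optimal pooling

Suppose $\rho$ is known to lie in $I=[r_0,r_1]$, where $-1\le r_0<r_1\le1$, and let $I'=I\cap(-1,1)$. Let $\mathscr P(I)$ be the set of probability measures on $I$, and define

$$S_\nu(z)=\int\frac{\nu(dt)}{1-tz},\qquad\mathscr A(I)=\{(1-r_0z)(1-r_1z)S_\nu(z):\nu\in\mathscr P(I)\}.$$

The member of $\mathscr A(I)$ given by the unit mass at $t$ is

$$\phi_t(z)=\frac{(1-r_0z)(1-r_1z)}{1-tz}.$$

**THEOREM 4.1.** *The admissible risk functions on $I'$ are exactly the functions $V_\phi$, $\phi\in\mathscr A(I)$. More precisely:*

(i) *Every $\phi\in\mathscr A(I)$ is the transform of a profile.*

(ii) *For every rule $U$ there is a $\phi\in\mathscr A(I)$ with $V_\phi\le R_U$ on $I'$.*

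(iii) *If $\phi\in\mathscr A(I)$ and $R_U\le V_\phi$ on $I'$, then $R_U=V_\phi$ on $I'$.*

**THEOREM 4.2.** (i) *Over all rules,*

$$\min_U\ \sup_{\rho\in I'}R_U(\rho)=1+\frac{(r_1-r_0)^2}{4-(r_0+r_1)^2}.\tag{4.1}$$

*The minimum is attained by the profile with transform $\phi_t$, $t=(r_0+r_1)/2$.*

(ii) *Suppose $I\subset(-1,1)$ and $T$ is given. The maximum over $I$ of the total normalized m.s.e.* (2.3) *is minimized, over all rules, by $\phi_t$, where $t$ is a zero in $I$ of*

$$g(t)=\frac{r_0+r_1-2t}{1-t^2}-\frac{T(r_0+r_1)}{(1-r_0^2)(1-r_1^2)}.$$

*If $g<0$ throughout $I$, take $t=r_0$; if $g>0$ throughout $I$, take $t=r_1$.*

*In each part, no other profile is minimax.*

Five lemmas are needed. The first reduces arbitrary rules to the class $\mathscr H$. It combines averaging over $\log n$ with the integration by parts used in the van Trees inequality (Gill and Levit [2]). The others treat the resulting prediction problem. The use of a least favorable spectrum follows Hosoya [6] and Franke [1]. Lemmas 4.2 and 4.3 are versions for the disc of known facts about Stieltjes functions and their factorization (compare Rogers [12]), and Lemma 4.4 is a case of the Szegő–Kolmogorov prediction theorem. Short proofs are included.

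**LEMMA 4.1.** *For every rule $U$ there is a $\psi\in\mathscr H$ such that $R_U\ge V_\psi$ on $(-1,1)$.*

**LEMMA 4.2.** *$\mathscr A(I)=\{1/S_\mu:\mu\in\mathscr P(I)\}$. This set is contained in $\mathscr A([-1,1])$, and is convex and compact in $H^2$.*

**LEMMA 4.3.** *For $\mu\in\mathscr P(I)$ there is a nonzero finite measure $\pi_\mu$, absolutely continuous with respect to $\mu$, such that*

$$|S_\mu(z)|^2=\int|1-tz|^{-2}\,\pi_\mu(dt),\qquad|z|=1,\ z\ne\pm1.\tag{4.2}$$

*Every probability measure with finite support in $I'$ is a positive multiple of some $\pi_\mu$.*

**LEMMA 4.4.** *For $\psi\in\mathscr H$, $\int V_\psi\,d\pi_\mu\ge1$, with equality if and only if $\psi=1/S_\mu$.*

**LEMMA 4.5.** *For $\phi\in\mathscr A(I)$, $V_\phi$ is a convex function of $\rho$.*

PROOF OF LEMMA 4.1. Choose a continuously differentiable probability density $\lambda$ with compact support in $J$. For $i\le n$ let

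$$h_{ni}=\gamma^{-2}\!\int E_\alpha[A_n(Z_i-\alpha)]\lambda(\alpha)\,d\alpha,\qquad w_{ni}=\gamma^{-2}\!\int E_\alpha[(U_n-\alpha)(Z_i-\alpha)]\lambda(\alpha)\,d\alpha .$$

The $w_{ni}$ do not depend on $\rho$. Since $A_{n-1}$ is independent of $Z_n$,

$$h_{ni}=(1-a/n)h_{n-1,i}+(a/n)w_{ni},\qquad\text{where }h_{n-1,n}=0.\tag{4.3}$$

Consider any $\rho$ with $R_U(\rho)<\infty$; if there is none, the lemma is trivial. Let $f_n(u)=nh_{n,\lceil nu\rceil}$. The inequalities of Bessel and Jensen give

$$\limsup_n\int f_n^2\le R_U(\rho).\tag{4.4}$$

Differentiation of the normal likelihood gives

$$\frac d{d\alpha}E_\alpha A_n=\gamma^{-2}\sum_iE_\alpha[A_n(Z_i-\alpha)]-(1-\beta_{0n}).$$

Integrating against $\lambda$,

$$\int f_n=1-\beta_{0n}-\int\lambda'(\alpha)E_\alpha A_n\,d\alpha\to1.\tag{4.5}$$

Fix $s\ge0$ and put $h_n=\sum_i(i/n)^sh_{ni}$ and $w_n=\sum_i(i/n)^sw_{ni}$. By (4.4), $h_n$ is bounded and $h_n=\int u^sf_n(u)\,du+o(1)$. By (4.3),

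$$h_n=(1-a/n)(1-1/n)^sh_{n-1}+aw_n/n,$$

so that

$$aw_n/n=h_n-h_{n-1}+(a+s)h_{n-1}/(n-1)+O(n^{-2}).$$

Let $H_N=\sum_1^Nn^{-1}$ and $\bar f_N=H_N^{-1}\sum_1^Nf_n/n$. Summing the last equation and using (2.5),

$$H_N^{-1}\sum_{n=1}^Nw_n/n=(1-\rho z)\,\mathscr L\bar f_N(z)+o(1).\tag{4.6}$$

The left side does not depend on $\rho$.

For one value $\rho^*$ of finite risk, choose a subsequence along which $\bar f_N$ converges weakly in $L^2$, say to $f^*$. Set $\psi=(1-\rho^*z)\mathscr Lf^*$. By (4.5), $\psi\in\mathscr H$. Along this subsequence the left side of (4.6) tends to $\psi(z)$ for every $s\ge0$.

For any $\rho$ of finite risk, let $f$ be a weak limit point of the corresponding $\bar f_N$ along the same subsequence. By (4.6), $\mathscr Lf=\psi/(1-\rho z)$. By (4.4), convexity, and weak lower semicontinuity of the norm, $V_\psi(\rho)=\int f^2\le R_U(\rho)$.

PROOF OF LEMMA 4.2. For the first assertion it suffices, by symmetry, to find for each $\nu\in\mathscr P(I)$ a $\mu\in\mathscr P(I)$ such that

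$$(1-r_0z)(1-r_1z)S_\nu(z)S_\mu(z)=1.\tag{4.7}$$

First let $\nu$ have finite support in the interior of $I$, and put $\Gamma(y)=\int(y-t)^{-1}\nu(dt)$. This rational function has one zero between each pair of consecutive atoms and no others, and $\Gamma'<0$ at these zeros. Also $\Gamma(r_0)<0<\Gamma(r_1)$. Therefore

$$[(y-r_0)(y-r_1)\Gamma(y)]^{-1}$$

has only simple poles, all in $I$, with positive residues. It is asymptotic to $1/y$ at infinity, so it equals $\int(y-t)^{-1}\mu(dt)$ for some $\mu\in\mathscr P(I)$. Setting $y=1/z$ gives (4.7). By weak compactness of $\mathscr P(I)$, (4.7) extends to every $\nu$, for $|z|\le1$, $z\ne\pm1$.

The inclusion is now immediate, and convexity follows from the definition. By (2.7), every member of $\mathscr A([-1,1])$ is bounded by $4$ in the disc. Bounded convergence on the circle then shows that $\mathscr A(I)$ is a continuous image of $\mathscr P(I)$ in $H^2$.

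PROOF OF LEMMA 4.3. Let $k(t,t')=(1-t^2)/(1-tt')$, with $k(t,t)=1$ also at $t=\pm1$. Then $0\le k\le2$. Clearing denominators verifies that, for $|z|=1$ and $z\ne\pm1$,

$$2\operatorname{Re}\frac1{(1-tz)(1-t'\bar z)}=\frac{k(t,t')}{|1-tz|^2}+\frac{k(t',t)}{|1-t'z|^2}.$$

Integration against $\mu\times\mu$ gives (4.2) with $\pi_\mu(dt)=\mu(dt)\int k(t,t')\mu(dt')$. This measure is nonzero by (4.7).

Given masses $\pi_j>0$ at finitely many points $t_j\in I'$, minimize

$$\frac12\sum_{j,l}\frac{x_jx_l}{1-t_jt_l}-\sum_j\frac{\pi_j\log x_j}{1-t_j^2}$$

over $x_j>0$. The function tends to infinity at the boundary of the orthant and at infinity, so a minimum exists. There $x_j\sum_lk(t_j,t_l)x_l=\pi_j$. Take $\mu$ with masses proportional to the $x_j$.

PROOF OF LEMMA 4.4. Let $\Phi=\psi S_\mu$. By (4.2), $\int V_\psi\,d\pi_\mu=\|\Phi\|^2$, which may be assumed finite. Since $(1-z^2)S_\mu$ is bounded in the disc, the function $\Phi_r=\Phi\cdot(1-z^2)/(1-rz^2)$ belongs to $H^2$ for $0<r<1$. Its mean over the circle is $\Phi_r(0)=1$, and $|\Phi_r|\le2|\Phi|$ by (2.7). Letting $r\to1$ shows that $\Phi$ has mean one. Hence $\|\Phi\|^2=1+\|\Phi-1\|^2$.

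PROOF OF LEMMA 4.5. For $z=e^{i\omega}$ and $|t|<1$,

$$|1-z^2|^2=4\sin^2\omega,\qquad\frac{\sin\omega}{|1-tz|^2}=\sum_{k\ge0}t^k\sin(k+1)\omega .$$

For $|\rho|<1$, Parseval's identity gives

$$\Big\|\frac{1-z^2}{(1-tz)(1-\rho z)}\Big\|^2=\frac2{1-\rho t},\tag{4.8}$$

and this extends to $t=\pm1$ by bounded convergence. By Lemma 4.2, $\phi=(1-z^2)S_\nu$ for some $\nu\in\mathscr P([-1,1])$. By (4.2) and (4.8),

$$V_\phi(\rho)=\int\frac{2\,\pi_\nu(dt)}{1-\rho t},$$

which is convex on $(-1,1)$. The endpoints follow by continuity.

PROOF OF THEOREM 4.1. (i) For $-1\le t\le1$, let $\Pi_t$ have distribution function $u^c$, where $c=1/(1-t)$; thus $\Pi_1$ is the unit mass at $1$. Then

$$\int u^s\,\Pi_t(du)=\frac c{c+s}=\frac{1-z}{1-tz}.\tag{4.9}$$

Put $\Lambda_t=[(1+t)\Pi_t-\Pi_0]/t$ for $t\neq0$, and let $\Lambda_0$ have the limiting density $2+\log u$. The transform of $\Lambda_t$ is $(1-z^2)/(1-tz)$.

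Since $\|\Pi_t\|_*=2/(1+t)$ for $t>-1$, and $\Lambda_{-1}=\Pi_0$, one has $\|\Lambda_t\|_*\le4/|t|$. For $|t|\le\frac14$, the mean value theorem bounds the density of $\Lambda_t$ by $Ku^{-1/5}(1+|\log u|)$. Thus $\sup_t\|\Lambda_t\|_*<\infty$. It follows that $\int\Lambda_t\,\nu(dt)$ is a profile with transform $(1-z^2)S_\nu$. By Lemma 4.2, this covers $\mathscr A(I)$.

(ii) Take $\psi$ from Lemma 4.1, and let $\rho_1,\cdots,\rho_m$ be distinct points of $I'$. The set

$$\{x\in\mathbb R^m:\text{ for some }\phi\in\mathscr A(I),\ x_j\ge V_\phi(\rho_j)\text{ for all }j\}$$

is closed and convex by Lemma 4.2. Suppose it does not contain $(V_\psi(\rho_j))_j$. A separating hyperplane then gives a probability measure $\pi$ on the $\rho_j$ such that $\int V_\psi\,d\pi<\int V_\phi\,d\pi$ for every $\phi\in\mathscr A(I)$. By Lemma 4.3, $\pi$ is a multiple of some $\pi_\mu$, and the choice $\phi=1/S_\mu$ contradicts Lemma 4.4.

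The closed sets $\{\phi\in\mathscr A(I):V_\phi(\rho)\le V_\psi(\rho)\}$, $\rho\in I'$, therefore have the finite intersection property. By compactness they have a common point.

(iii) Write $\phi=1/S_\mu$ and take $\psi$ from Lemma 4.1. Then $V_\psi\le V_\phi$ on $I'$, and by continuity on $I$. Hence $\int V_\psi\,d\pi_\mu\le1$, and Lemma 4.4 gives $\psi=\phi$. Thus $R_U\ge V_\phi$.

PROOF OF THEOREM 4.2. Treat (i) as the case in which the term containing $T$ is absent. In both parts $|t|<1$, and expansion in powers of $z$ gives

$$V_{\phi_t}(r_0)=1+\frac{(r_1-t)^2}{1-t^2},\qquad V_{\phi_t}(r_1)=1+\frac{(r_0-t)^2}{1-t^2}.\tag{4.10}$$

Write $\ell_\psi(\rho)=T(1-\rho^2)^{-1}+V_\psi(\rho)$. By Lemma 4.5, $\ell_{\phi_t}$ has its maximum over $I$ at an endpoint. By (4.10),

$$\ell_{\phi_t}(r_0)-\ell_{\phi_t}(r_1)=(r_1-r_0)g(t).$$

Also $\phi_t=1/S_\mu$, where $\mu$ has mass $(t-r_0)/(r_1-r_0)$ at $r_0$ and the remaining mass at $r_1$. With the prescribed $t$, therefore, $\mu$ is carried by points at which $\ell_{\phi_t}$ is largest. Let $\pi$ be $\pi_\mu$ normalized to total mass one. For any $\psi\in\mathscr H$, Lemma 4.4 gives

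$$\sup_{I'}\ell_\psi\ \ge\int\ell_\psi\,d\pi\ \ge\int\ell_{\phi_t}\,d\pi=\max_I\ell_{\phi_t},$$

with strict inequality unless $\psi=\phi_t$. Lemma 4.1 extends the bound to all rules, and Theorems 3.1 and 4.1(i) show that it is attained. A profile is determined by its moments, which gives uniqueness. Finally, (4.1) is (4.10) at the midpoint of $I$.

**COROLLARY 4.1.** (a) *Over $a>\frac12$ the minimax risk is $2$. The weights*

$$W_{ni}=\int_{(i-1)/n}^{i/n}(2+\log u)\,du$$

*have risk exactly $2$ for every such $a$.*

(b) *Over $a\ge1$ the admissible risks are those of the profiles with distribution functions $\int u^c\,\nu(dc)$, where $\nu$ is a probability measure on $[1,\infty]$. The minimax risk is $4/3$, attained by $W_{ni}=(2i-1)/n^2$.*

PROOF. For (a), take $I=[-1,1]$. Then $\phi_0=1-z^2$, and (4.8) applies with $t=0$. For (b), take $I=[0,1]$ and use (4.9); the midpoint $t=\frac12$ gives $c=2$.

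Since $1-z^2=2(1-z)-(1-z)^2$, the rule in (a) is a continuous version of twice the running mean minus the running mean of the running means, the operation Tukey called twicing. Linearly increasing weights, as in (b), are familiar for averaging iterates (Lacoste-Julien, Schmidt and Bach [8]), where they also produce a factor $4/3$ [17]. Table 1 compares (4.1) with the two original processes.

**TABLE 1.** *Supremum of the control factor over a range of $a=K_0\beta$*

| Range of $a$ | $[1,2]$ | $[1,4]$ | $[.55,5.5]$ | $[2,\infty)$ | $[1,\infty)$ | $(\frac12,\infty)$ |
|---|---|---|---|---|---|---|
| Process I | 1.333 | 2.286 | 3.025 | $\infty$ | $\infty$ | $\infty$ |
| Process II | 2 | 2 | 11 | 1.333 | 2 | $\infty$ |
| Minimax rule | 1.067 | 1.164 | 1.669 | 1.143 | 1.333 | 2 |

Suppose, for example, that $\beta\in[\beta',\beta'']$ and that $2K_0=1/\beta'+1/\beta''$. Then $I=[-\Delta,\Delta]$, with $\Delta=(\beta''-\beta')/(\beta''+\beta')$. The single transform $1-\Delta^2z^2$ is minimax for the total m.s.e. (2.3), whatever the value of $T$. It lowers the largest control factor from $(1-\Delta^2)^{-1}$ for Process I to $1+\Delta^2$.

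*Comment.* Theorem 3.2 does not conflict with Corollary 4.1. A given step falls inside a burst with vanishing probability, so the errors made there affect the m.s.e. but not the limit law. Among linear rules the randomization is indispensable. With constant weights in the normal linear model, $X_n$ is itself normal, and convergence in law implies convergence of the normalized m.s.e.

## 5. Small sample m.s.e. when $M$ is linear

Assume the linear model and a linear rule with constant weights. By (2.2), the weights enter $E(X_{n+1}-\theta)^2$ only through the term $\beta^{-2}\gamma^2\sum_iq_{ni}^2$, where $q_{ni}=\sum_{k=i}^np_{nk}W_{ki}$. For Process I, $q_{ni}=p_{ni}$.

**THEOREM 5.1.** (i) *If $\frac12<a\le1$, then at every step Process I has the least m.s.e. among linear rules with constant nonnegative weights.*

(ii) *For every $n\ge2$, the m.s.e. curves of $X_{n+1}$ for Processes I and II cross at some $a\in(1,2)$.*

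PROOF. (i) The $p_{nk}$ are positive, and $p_{nk}/p_{n,k+1}=(k+1-a)/k\ge1$. Hence

$$\sum_iq_{ni}p_{ni}=\sum_kp_{nk}\sum_{i\le k}W_{ki}p_{ni}\ge\sum_kp_{nk}^2.$$

The Cauchy–Schwarz inequality gives $\sum_iq_{ni}^2\ge\sum_kp_{nk}^2$.

(ii) At $a=1$ the coefficients $q_{ni}$ sum to one for both processes. They are all equal only for Process I, which is therefore strictly better. At $a=2$, $p_{nk}=2(k-1)/[n(n-1)]$, and for Process II

$$\sum_iq_{ni}^2=\sum_{k,l}\frac{p_{nk}p_{nl}}{\max(k,l)}=\sum_k(1-k^{-1})p_{nk}^2<\sum_kp_{nk}^2 .$$

The conclusion follows by continuity in $a$.

Part (ii) confirms a pattern that Hamilton ([4], Section 5) observed in his computed curves. Part (i) shows that constant nonnegative weights have risk at least $a^2/(2a-1)$ for $\frac12<a\le1$. The negative weights that Corollary 4.1(a) places on the oldest controls thus reflect a real constraint: a linear rule with constant weights can keep the control factor bounded over all $a>\frac12$ only if some of its weights are negative.
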